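# Tail Samples Lost to Loss Guidance: A One-Quarter Law in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-guided diffusion sampling is meant to produce more of the rare inputs that determine Conditional Value-at-Risk (CVaR). We determine how many of them it can lose instead. We consider guidance by the exact gradient of a fixed positive $C^2$ weight evaluated at the posterior mean, with exact scores and in continuous time. The data lie in the unit ball of a fixed dimension $d$. With $L=\log(1/\delta)$, every event of probability at least $\delta$ keeps at least a fraction $\exp(-CL^{1/4}\log^C L)$ of its probability. For $d\ge2$ and every weight with positive definite Hessian, we construct an event of probability $\delta$ that keeps at most a fraction $\exp(-cL^{1/4})$ as $\delta\to0$. The exponent $1/4$ is therefore sharp. For $d\ge3$, the suppressed event can be the input of highest loss, and importance-weighted CVaR training then returns the pretrained model even with unlimited samples.

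## 1 Introduction

A risk-averse learner needs to see the inputs on which its model performs worst. The RAMIS framework of Kim et al. (2025a) obtains them by steering a score-based generative model from the data distribution $p$ toward $q\propto wp$. The weight $w=\varphi(\ell(\theta_0;\cdot))$ increases with the loss of a pretrained model. The generated samples are reweighted by $p/q$ and used to minimize CVaR.

The convergence theorem for this method assumes exact samples from $q$. The sampler, however, evaluates $w$ at the posterior mean, so it produces a different distribution $\tilde q$. Kim et al. list this approximation as a limitation. Its effect on CVaR depends on the *relative* error of $\tilde q$ on rare events, which motivates the worst-case deficit

$$\mathcal D_{d,w}(\delta)=\sup\Big\{\log\frac{p(A)}{\tilde q(A)}:\ p\text{ supported in the unit ball of }\mathbb R^d,\ p(A)\ge\delta\Big\}.$$

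With exact sampling from $q$, the corresponding quantity would stay bounded as $\delta\to0$. For the continuous-time sampler with exact scores and gradients, our contributions are as follows.

- **A guarantee for all bounded data.** For fixed $d$ and a fixed positive $C^2$ weight, $\mathcal D_{d,w}(\delta)\le CL^{1/4}\log^C L$. No density, smoothness or separation of modes is assumed.
- **A matching example.** If $d\ge2$ and $\nabla^2w\succ0$, then $\mathcal D_{d,w}(\delta)\ge cL^{1/4}$ for small $\delta$. For a quadratic reference loss with a positive offset, this covers the square-root, linear and squared weightings used by Kim et al.
- **Consequences for training.** For bounded losses, dividing the target tail probability by $\exp(CL^{1/4}\log^CL)$ makes the importance-weighted objective an upper bound on the true CVaR, up to $\delta$. For $d\ge3$, dividing by $\exp(cL^{1/4})$ can leave a constant error.

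## 2 Related Work

**Bias of training-free guidance.** Guidance through the posterior mean is due to Chung et al. (2023). Kim et al. (2025b) bound the pointwise error of the guidance field. Dandapanthula and Boffi (2026) analyze finite-particle guidance for Gaussian and Gaussian-mixture data and show that it can fail to favor high-reward modes.

The closest work is Porteous et al. (2026), who express the bias of posterior-mean guidance as a Feynman–Kac expectation. Lemma 1 below is their identity in different coordinates. Our contribution is to determine how small that expectation can be on rare events. We know of no earlier sharp rate in fixed dimension.

**Tail-risk optimization.** We use the variational form of CVaR from Rockafellar and Uryasev (2000). Levy et al. (2020) determine the complexity of convex CVaR minimization from unguided samples, up to logarithms. The error studied here persists with infinitely many samples.

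**Proof techniques.** We write the sampler as stochastic localization (Eldan, 2013; Montanari, 2023). The problem then becomes one of Brownian survival among soft obstacles. Lower bounds obtained by forcing the path through a favorable region are classical there (Sznitman, 1998). Our obstacles move, are chosen adversarially, and come from the Hessian of a convex function. We find a route through them using touching paraboloids, a tool from elliptic regularity (Caffarelli and Cabré, 1995).

## 3 Preliminaries and Problem Formulation

### 3.1 Guided Sampling through the Posterior Mean

Let $p$ be a probability measure on the closed unit ball $\mathbb B\subset\mathbb R^d$. Let $w$ be positive and $C^2$ on a neighborhood of $\mathbb B$.

We parametrize the variance-preserving reverse diffusion by its signal-to-noise ratio $t=\bar\alpha/(1-\bar\alpha)$ and multiply its state by $\sqrt{\bar\alpha}/(1-\bar\alpha)$. The unguided process is then distributed as $Y_t=tX+B_t$, where $X\sim p$ and $B$ is an independent Brownian motion.

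The posterior of $X$ given $Y_t=y$ is proportional to $e^{\langle y,x\rangle-t|x|^2/2}p(dx)$. Denote its mean by $m(y,t)$ and its covariance by $\Sigma(y,t)=\nabla_ym(y,t)$. Adding the guidance term $\nabla_y\log w(m)$, as in equation (38) of Kim et al. (2025a), gives

$$dY_t=\big[m+\Sigma\,\nabla\log w(m)\big](Y_t,t)\,dt+dW_t,\qquad Y_0=0. \tag{1}$$

The output is $\lim_{t\to\infty}Y_t/t$, and $\tilde q$ is its law. Lemma 1 shows that the limit exists.

### 3.2 Importance-Weighted Conditional Value-at-Risk

Let $\delta=1-\beta$, where $\beta$ is the confidence level. For a loss with values in $[0,1]$ on the support of $p$,

$$\mathrm{CVaR}_\delta(\theta)=\inf_\alpha\Big\{\alpha+\frac1\delta\int(\ell(\theta;x)-\alpha)^+\,p(dx)\Big\}=\int_0^1\min\Big\{1,\frac{p(\ell(\theta;\cdot)>s)}{\delta}\Big\}ds. \tag{2}$$

RAMIS weights each sample by $Z/w$, where $Z=\int w\,dp$. With unlimited samples from (1), it therefore sees the measure $\hat p=(Z/w)\tilde q$.

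Let $\widehat{\mathrm{CVaR}}_\eta$ be the objective obtained by replacing $(p,\delta)$ with $(\hat p,\eta)$ in (2). The second equality in (2) remains valid whenever $\hat p(\mathbb B)\ge\eta$.

## 4 Tail Coverage of Loss-Guided Samples

### 4.1 Construction

The example consists of concentric regular polygons, each rotated by half a step relative to the previous one. For small $\delta$, set

$$M=\lfloor(L/4)^{1/16}\rfloor,\qquad N=M^4,\qquad \tau=N^3,\qquad b=\frac1{16N}.$$

Identify the first two coordinates with $\mathbb C$. For $j=0,\dots,N$, *ring $j$* consists of the points

$$z_{j,k}=\sqrt{\tfrac14-\tfrac{j}{8N}}\;e^{\mathrm i\pi(2k+j)/M},\qquad k=0,\dots,M-1.$$

Give $z_{j,k}$ mass proportional to $e^{\mu_j}$, where $\mu_j=-b\tau j(j+1)/2$, so that the rings have total mass $1-\delta$. Put the remaining mass $\delta$ at $x^\star$, where $x^\star=0$ if $d=2$ and $x^\star=e_3$ if $d\ge3$. Call this distribution $p_\delta$. It does not depend on $w$.

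### 4.2 Theoretical Analysis

**Theorem 1 (Coverage guarantee).** *Fix $d\ge1$ and a positive $C^2$ weight $w$. There is $C=C(d,w)$ such that, for every $\delta\le1/20$, every $p$ on $\mathbb B$, and every Borel set $A$ with $p(A)\ge\delta$,*

$$\tilde q(A)\ge p(A)\exp\big(-CL^{1/4}\log^CL\big).$$

**Theorem 2 (Matching example).** *Fix $d\ge2$ and a positive $C^2$ weight with $\nabla^2w\succ0$ on $\mathbb B$. There are $c,\delta_0>0$, depending on $d$ and $w$, such that for $\delta\le\delta_0$ and $p=p_\delta$,*

$$\tilde q(\{x^\star\})\le\delta\exp\big(-cL^{1/4}\big).$$

Under the assumptions of Theorem 2, the two results give

$$\mathcal D_{d,w}(\delta)=\big(\log(1/\delta)\big)^{1/4+o(1)}.$$

**Remark 1 (Origin of the exponent).** This remark is heuristic. A trajectory that ends at $x^\star$ spends time of order $L$ with its posterior concentrated elsewhere. Guidance penalizes it whenever the posterior is divided between atoms.

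The rings force $N$ slow changes of the leading atom. Each has constant cost when neighboring atoms are $N^{-1/4}$ apart. To disturb this sequence, the trajectory must move a distance $L/N^{3/2}$, at a Gaussian cost of $L/N^3$. The two costs balance at $N=L^{1/4}$.

**Corollary 1 (Correction of the risk level).**

*(a) Fix $d$ and $w$ as in Theorem 1. There is $C=C(d,w)$ such that, if $\delta\le1/20$ and $0<\eta\le\delta\exp(-CL^{1/4}\log^CL)$, then*

$$\mathrm{CVaR}_\delta(\theta)\le\widehat{\mathrm{CVaR}}_\eta(\theta)+\delta$$

*for every $p$ on $\mathbb B$, every $[0,1]$-valued loss, and every $\theta$.*

*(b) Fix $d\ge3$, let $p=p_\delta$, and set*

$$\ell(\theta;x)=\tfrac12(1+|x|^2)+\tfrac\theta8(1-3x_3),\qquad\theta\in[0,1].$$

*Let $w=\varphi(\ell(0;\cdot))$, with $\varphi(s)$ equal to $\sqrt s$, $s$ or $s^2$. There is $c>0$ such that the following hold for small $\delta$ and every $\eta\in[\delta e^{-cL^{1/4}},\delta]$.*

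- *The reference model $\theta_0=0$ minimizes the expected loss, and $x^\star$ is its highest-loss input.*
- *The unique minimizer of $\widehat{\mathrm{CVaR}}_\eta$ is $\theta_0$, and its objective value is at most $3/4$.*
- *The true risk is $\mathrm{CVaR}_\delta(\theta_0)=1$, whereas $\min_\theta\mathrm{CVaR}_\delta(\theta)=3/4$.*

**Remark 2 (Better weights do not recover the samples).** In part (b), observing $x^\star$ once takes at least $\delta^{-1}e^{cL^{1/4}}$ guided draws in expectation. Unguided sampling takes $\delta^{-1}$. This comparison does not depend on how the samples are weighted afterward.

## 5 Discussion, Limitations, and Future Directions

In fixed dimension, posterior-mean guidance with a smooth positive weight loses at most a factor $\delta^{-o(1)}$ of a tail event. The loss can nevertheless be unbounded. A convergence guarantee for exact samples from $q$ therefore does not extend to (1) without further assumptions.

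Our bounds differ by a power of $\log L$ in the exponent. They are asymptotic, their constants depend on $d$ and $w$, and we make no claim about the size of the effect at practical confidence levels. Sharpness is not proved for $d=1$. We do not analyze learned scores, time discretization, guidance schedules, or the finite-difference approximation of the gradient used by Kim et al.

## References

- L. Caffarelli and X. Cabré (1995). *Fully Nonlinear Elliptic Equations*. AMS.
- H. Chung, J. Kim, M. McCann, M. Klasky and J. C. Ye (2023). Diffusion posterior sampling for general noisy inverse problems. ICLR.
- S. Dandapanthula and N. Boffi (2026). Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- L. Evans and R. Gariepy (1992). *Measure Theory and Fine Properties of Functions*. CRC.
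- N. Kazamaki (1994). *Continuous Exponential Martingales and BMO*. Springer.
- H. Kim, T. Lee, H. Kim and G. de Veciana (2025a). Generating informative samples for risk-averse fine-tuning of downstream tasks. NeurIPS.
- H. Kim, T. Lee, H. Kim and G. de Veciana (2025b). Efficient weighted sampling via score-based generative models. arXiv:2502.04646.
- D. Levy, Y. Carmon, J. Duchi and A. Sidford (2020). Large-scale methods for distributionally robust optimization. NeurIPS.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai and M. Delgadino (2026). Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538.
- R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.
- A.-S. Sznitman (1998). *Brownian Motion, Obstacles and Random Media*. Springer.

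## A Technical Results

### A.1 Reduction to a Survival Probability

Write $m_t=m(Y_t,t)$ and $\Sigma_t=\Sigma(Y_t,t)$. Let $\mathbb E_x$ denote expectation when $Y_t=tx+B_t$.

**Lemma 1** (cf. Porteous et al., 2026). *The output of (1) exists almost surely, and for $p$-almost every $x$,*

$$\frac{d\tilde q}{dp}(x)=\frac{w(x)}{w(m_0)}\;\mathbb E_x\exp\Big(-\int_0^\infty\frac{\operatorname{tr}(\nabla^2w(m_t)\Sigma_t^2)}{2w(m_t)}\,dt\Big).$$

*Proof.* Under the unguided law, $m_t$ is a bounded martingale converging to $X=\lim Y_t/t$, and $dm_t=\Sigma_t\,dW_t$. Hence $\int\nabla\log w(m)\cdot dm$ is a BMO martingale.

The stochastic exponential of a continuous BMO martingale is uniformly integrable (Kazamaki, 1994, Theorem 2.3). By Girsanov's theorem, its terminal value is the density of the guided path law on the whole time axis. By Itô's formula for $\log w(m_t)$, this value equals $w(X)/w(m_0)$ times the displayed exponential. Condition on $X$. ∎

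For fixed $x\in\mathbb B$, define

$$F(y,t)=\log\int e^{\langle y,x'-x\rangle-t|x'-x|^2/2}\,p(dx'),\qquad V=\operatorname{tr}\big[(\nabla_y^2F)^2\big],$$

$$S_g(x)=\mathbb E\exp\Big(-g\int_0^\infty V(B_t,t)\,dt\Big).$$

The function $F$ is smooth and **jointly convex** on $\mathbb R^{d+1}$. It satisfies

$$|\nabla_yF|\le2,\qquad|\partial_tF|\le2,\qquad\nabla_y^2F(y,t)=\Sigma(tx+y,t),\qquad V\le\Delta_yF\le1.$$

Let $C_w=\max_{\mathbb B}w/\min_{\mathbb B}w$. Lemma 1 gives

$$\frac{d\tilde q}{dp}\ge \frac{S_g}{C_w}\ \text{ if }\nabla^2w\preceq2gwI,\qquad\frac{d\tilde q}{dp}\le C_wS_g\ \text{ if }\nabla^2w\succeq2gwI. \tag{3}$$

### A.2 Proof of Theorem 1

We construct a polygonal path with about $L^{1/4}$ segments and force Brownian motion to follow it.

By enlarging the final constant, we may assume that $L$ is large in terms of $d$. In this subsection, $c$ and $C$ depend only on $d$. We put $\Lambda=\log L$ and write $a\lesssim a'$ for $a\le C\Lambda^Ca'$.

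#### Step 1: Typical endpoints

Call $x$ *typical* if $p(\{x':|x'-x|\le s\})\ge c\delta s^{d+1}$ for all $s\in(0,1]$.

For dyadic $s$, cover $\mathbb B$ by $Cs^{-d}$ sets of diameter at most $s$. The points whose $s$-ball has mass below $c'\delta s^{d+1}$ then have total mass at most $Cc'\delta s$. Summing over dyadic $s$ shows that, for small $c$, the atypical points have mass at most $\delta/2\le p(A)/2$.

By (3), it suffices to prove that for every typical $x$ and every $g>0$,

$$-\log S_g(x)\lesssim(1+g)L^{1/4}. \tag{4}$$

Fix a typical $x$. Let $\langle\cdot\rangle_{y,t}$ denote expectation of $z=x'-x$ under the tilted measure defining $F$. For $t\ge1$, restricting the integral to $|z|\le t^{-1/2}$ gives

$$e^{F(y,t)}\ge c\delta t^{-(d+1)/2}e^{-|y|/\sqrt t-1/2}.$$

Completing the square gives $\langle e^{t|z|^2/4}\rangle_{y,t}\le e^{|y|^2/t-F(y,t)}$. Jensen's inequality now yields

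$$\max\big\{|\nabla_yF|^2,\sqrt V\big\}\le\langle|z|^2\rangle_{y,t}\le\frac{C(L+\log t+|y|^2/t)}t. \tag{5}$$

#### Step 2: Gaussian averages of the potential

**Lemma 2.** *Let $Y\sim\mathcal N(y,\sigma^2I)$ and $1/2\le\sigma\le R$. Suppose that $\nabla_yF(\cdot,t)$ oscillates by at most $o$ on the ball of radius $2\Lambda R$ about $y$. Then*

$$\mathbb EV(Y,t)\le C(o+1/R)^2\,\frac o\sigma+L^{-3}.$$

*Proof.* We may assume $o\le4$. For $|y'-y|\le\Lambda R$ and a unit vector $e$,

$$\log\big\langle e^{R\,e\cdot(z-\langle z\rangle)}\big\rangle_{y',t}=F(y'+Re,t)-F(y',t)-R\,e\cdot\nabla_yF(y',t)\le Ro.$$

Thus $|e\cdot(z-\langle z\rangle)|$ exceeds $o+v$ with probability at most $2e^{-Rv}$. It follows that $\|\nabla_y^2F\|\le C(o+1/R)^2$ at $(y',t)$, and so $V\le C(o+1/R)^2\Delta_yF$ there.

Gaussian integration by parts gives

$$\mathbb E\Delta_yF(Y,t)=\sigma^{-2}\,\mathbb E\big[(\nabla_yF(Y,t)-\nabla_yF(y,t))\cdot(Y-y)\big]\le Co/\sigma+Ce^{-c\Lambda^2}.$$

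The event $|Y-y|>\Lambda R$ contributes at most $Ce^{-c\Lambda^2}$ to $\mathbb EV$. ∎

The same integration by parts shows that $\mathbb EV(Y,t)\le C/\sigma$ for every $\sigma>0$.

#### Step 3: Contact points and links

For a scale $r\ge1$, set

$$K_r=r^{-4/3},\qquad|(y,t)|_r^2=|y|^2+t^2/r^2,\qquad\Delta_r=\Delta_y+r^2\partial_t^2.$$

Let $|\cdot|_r^*$ be the dual norm and $\mathcal B_r(P,R)$ the open ball in $|\cdot|_r$. For convex $G$, let $H_r^G(P,R)$ be the average of the nonnegative measure $\Delta_rG$ over this ball. We use two standard facts.

**(F1)** Subgradients of $G$ at points within distance $R$ of $P$ differ by at most $CR\,H_r^G(P,3R)$ in the dual norm.

**(F2)** Suppose $0\le G-a\le\kappa R^2$ on $\mathcal B_r(P,2R)$, with $a$ affine. Then the subgradients of $G-a$ on $\mathcal B_r(P,R)$ have dual norm at most $\kappa R$, and $H_r^G(P,R)\le C\kappa$.

Rescaling time reduces both facts to $r=1$. For (F1), the Hessian of a convex function is dominated by its trace. Two applications of the Poincaré inequality therefore give an affine function whose mean distance from $G$ on the larger ball is at most $CR^2H_r^G(P,3R)$. The interior Lipschitz estimate for convex functions (Evans and Gariepy, 1992, §6.3) completes the argument. Fact (F2) follows from the subgradient inequality and the divergence theorem.

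Call $P\in\mathbb R^{d+1}$ *$r$-regular* if

$$F(P+D)-F(P)-\nabla F(P)\cdot D\le\tfrac12K_r|D|_r^2\qquad\text{for all }D.$$

By (F2), $\nabla F$ then oscillates by at most $CK_rR$ on $\mathcal B_r(P,R)$, in the dual norm.

To find regular points, define the envelope

$$G_r(P)=\max_U\big\{F(P+U)-\tfrac12K_r|U|_r^2\big\}.$$

It is convex, being a maximum of convex functions of $P$. We call a maximizer $U$ a *shift* and $P^*=P+U$ a *contact point*. Optimality shows that $P^*$ is $r$-regular and that

$$U=K_r^{-1}(\nabla_yF,\ r^2\partial_tF)(P^*). \tag{6}$$

Using the same shift at $P+D$ gives

$$0\le F(P^*+D)-F(P^*)-\nabla F(P^*)\cdot D\le G_r(P+D)-G_r(P)-\nabla F(P^*)\cdot D.$$

In particular, $\nabla F(P^*)$ is a subgradient of $G_r$ at $P$. By (F1) and (F2),

$$\operatorname{osc}\big(\nabla_yF;\ \mathcal B_r(P^*,R)\big)\le CR\,H_r^{G_r}(P,6R). \tag{7}$$

An *$r$-link of size $k\ge1$* is a segment joining two $r$-regular points, along which time increases by $kr^2$ and position changes by at most $kr$. Its *energy* $|\Delta y|^2/\Delta t$ is at most $k$.

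**Lemma 3 (Selection).** *Let $P_0,\dots,P_n$ have time increments in $[2r^2,4r^2]$ and spatial increments at most $r/2$. Let $U_i$ be shifts for $G_r$ with $|U_n-U_0|_r\le nr/2$. Then some subsequence of the contact points joins $P_0^*$ to $P_n^*$ by $r$-links. Links between consecutive indices have size at most 5. The other links have total size at most $30r^{-1}\sum_i|U_{i+1}-U_i|_r$.*

*Proof.* Call a pair $i<j$ admissible if $|U_j-U_i|_r\le(j-i)r/2$. Its contact points differ by at most $(j-i)r$ in space. They differ by between $\frac32(j-i)r^2$ and $\frac92(j-i)r^2$ in time. They therefore form a link of size at most $5(j-i)$.

The pair $(0,n)$ is admissible. Choose a subdivision into admissible pairs with as many points as possible. A pair with $j-i\ge2$ cannot be split at its middle index, so one of its two parts is inadmissible. Both parts have length at least $(j-i)/3$, so the variation of $U$ over the pair exceeds $(j-i)r/6$. Sum over these pairs. ∎

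#### Step 4: Refining long links

The interior of a long link may cross a region where $V$ is large. The next lemma replaces it by links at a finer scale, most of which are short.

**Lemma 4 (Refinement).** *There is $\lambda=\lambda(d)>1$ with the following property. For $r\ge\lambda$, the endpoints of any $r$-link of size $k$ can be joined by at most $\lambda^2k$ links at scale $s=r/\lambda$. Those of size greater than 5 have total size at most $k/2$.*

*Proof.* All constants below are independent of $\lambda$, which we take large.

Let $P^\pm$ be the endpoints. Define $U^\pm=K_s^{-1}(\nabla_yF,s^2\partial_tF)(P^\pm)$ and $Q^\pm=P^\pm-U^\pm$. We have $K_s\ge2K_r$ and $|\cdot|_s\ge|\cdot|_r$. Regularity of $P^\pm$ therefore shows that $U^\pm$ is a shift for $G_s$ at $Q^\pm$, and that

$$G_s(Q^\pm+D)-G_s(Q^\pm)-\nabla F(P^\pm)\cdot D\le\max_{D'}\Big\{\frac{K_r}2|D+D'|_r^2-\frac{K_s}2|D'|_s^2\Big\}\le K_r|D|_r^2.$$

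By (F2),

$$H_r^{G_s}(Q^\pm,R)\le CK_r\qquad\text{for every }R>0. \tag{8}$$

Since $|\cdot|_s^*\le|\cdot|_r^*$, regularity also gives

$$|U^+-U^-|_s\le CK_s^{-1}K_r\,kr=Cks\lambda^{-1/3}. \tag{9}$$

Thus $Q^+-Q^-$ has time component in $[kr^2/2,2kr^2]$ and spatial length at most $2kr$.

Divide its time component into an even number $n\asymp\lambda^2k$ of equal steps, each of length in $[2s^2,4s^2]$. Put $h=s^2/r$, take $\omega$ uniform in $\mathbb B$, and set

$$Q_i=Q^-+\frac in(Q^+-Q^-)+\min(i,n-i)\,(h\omega,0).$$

The spatial increments are at most $17h\le s/2$, and $|Q_{i+1}-Q_i|_r\le21h$. Choose shifts $U_i$ for $G_s$, with $U_0=U^-$ and $U_n=U^+$. By (6) and (F1),

$$|U_{i+1}-U_i|_s\le CK_s^{-1}h\,H_r^{G_s}(Q_i,63h).$$

Consider the indices $J\le i<2J$ with $i\le n/2$, for dyadic $J$. The balls $\mathcal B_r(Q_i,63h)$ lie in $\mathcal B_r(Q^-,CJh)$. The time coordinate of a given point allows it to lie in at most $C$ of these balls, and it lies in each with probability at most $CJ^{-d}$. Hence (8) gives

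$$\sum_i\mathbb E\,H_r^{G_s}(Q_i,63h)\le CJ^{-d}J^{d+1}K_r=CJK_r.$$

The second half of the path is symmetric, and the endpoints are covered directly by (8). Summing over $J$, we find a value of $\omega$ for which

$$\sum_i|U_{i+1}-U_i|_s\le CnhK_r/K_s\le Cks\lambda^{-1/3}.$$

By (9), Lemma 3 applies at scale $s$. The links of size greater than 5 have total size at most $Ck\lambda^{-1/3}\le k/2$. Every link lasts at least $s^2$, so there are at most $\lambda^2k$ links. ∎

#### Step 5: The polygonal path

From now on,

$$r=L^{3/16},\qquad K=K_r=L^{-1/4},\qquad G=G_r.$$

By (6), each shift is at most $2L^{1/4}$ in space and $2L^{5/8}$ in time.

Let $t_i=2r^2i$ for $i_0\le i\le i_1$. Here $i_0$ and $i_1$ are powers of two with $t_{i_0}\in[8L^{5/8},16L^{5/8}]$ and $t_{i_1}\in[L^2,2L^2]$.

Let $\rho(t)$ equal $\min(t,\sqrt{Lt})/r^2$ at the times $t_i$ with $i$ a power of two, and interpolate linearly. For $\omega$ uniform in $\mathbb B$, put

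$$P_i=(\rho(t_i)\omega,\ t_i),\qquad\kappa_i=\sum_{\substack{R\text{ dyadic}\\ r\le R\le\Lambda^2\sqrt{t_i}}}H_r^G(P_i,R).$$

We claim that $\mathbb E\sum_i\kappa_i\lesssim1$. Fix a dyadic window $T\le t_i\le2T$ and a radius $R$. The relevant balls lie in the cylinder

$$\mathcal C=\{|y|<R_0\}\times(T/2,3T),\qquad R_0=\rho(2T)+R.$$

A point can lie in at most $CR/r$ of these balls, and it lies in each with probability at most $C(R/R_0)^d$. Each ball has volume comparable to $rR^{d+1}$. The divergence theorem gives

$$\sum_i\mathbb E H_r^G(P_i,R)\le\frac{C\,\Delta_rG(\mathcal C)}{r^2R_0^d}\le C\Big(\frac{T\sup_{\mathcal C}|\nabla_yG|}{r^2R_0}+\sup_{\mathcal C}|\partial_tG|\Big).$$

Contact points of $\mathcal C$ have time in $[T/4,4T]$ and satisfy $|y|^2\le CLT$. By (5), $|\nabla_yG|\le C\min(1,\sqrt{L/T})$ on $\mathcal C$. Also $|\partial_tG|\le2$ and $R_0\ge\rho(T)$, so the right side is at most $C$.

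There are $O(\Lambda^2)$ pairs of windows and radii, which proves the claim. Fix $\omega$ such that

$$\sum_i\kappa_i\lesssim1. \tag{10}$$

By (6) and (F1),

$$|U_{i+1}-U_i|_r\le Cr\kappa_i/K. \tag{11}$$

Apply Lemma 3. Its endpoint condition holds because $|U_i|_r\le CL^{7/16}$. The links that skip indices have total size $\lesssim L^{1/4}$. We now modify the chain in two ways.

*Refinement.* Apply Lemma 4 repeatedly to every link of size greater than 5 and scale at least $\lambda$. The total size of such links halves in each generation. In all, $\lesssim L^{1/4}$ links are created.

*Merging.* Consider the runs of original links $P_i^*P_{i+1}^*$, and cut them at indices that are powers of two. Divide each run greedily into groups that either consist of one link or satisfy $\sum\kappa_i\le K$. Two successive groups in a run have combined weight above $K$, so (10) gives $\lesssim L^{1/4}$ groups. Replace each group of several links by a single straight segment.

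The resulting polygon has $\lesssim L^{1/4}$ segments, each lasting at least one unit of time. There are three types:

1. links of size at most 5, at a scale $s\in[1,r]$;
2. remaining links at scales below $\lambda$, with total size and total duration $\lesssim L^{1/4}$;
3. merged groups.

Within a merged group, the shifts vary by at most $Cr$, by (11). Its energy is therefore at most $C(1+\int\rho'^2)$, with the integral taken over its original time interval. Each dyadic window contributes at most $CL/r^4=CL^{1/4}$ to $\int\rho'^2$. The total energy is thus $\lesssim L^{1/4}$.

The first vertex has time $t^*\asymp L^{5/8}$ and position $O(L^{1/4})$. Join it to $(0,0)$ by a straight line, and add a vertex at the midpoint. This adds $O(1)$ energy. Denote the full polygon by $\gamma$.

#### Step 6: The cost of following the path

Define a path law $\nu$ as follows. Perturb the position of each vertex other than the origin by an independent $\mathcal N(0,I)$ vector, using $\mathcal N(0,L^{4/5}I)$ instead at the added midpoint. Join the vertices by Brownian bridges, and continue as Brownian motion after the last one.

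Jensen's inequality gives

$$-\log S_g(x)\le\mathrm{KL}(\nu\,\|\,\text{Wiener measure})+g\,\mathbb E_\nu\int_0^\infty V\,dt.$$

The relative entropy equals that of the vertex positions. It is at most

$$\sum_{\text{segments}}\Big(\frac{\mathbb E|\Delta y|^2}{2\Delta t}+\frac d2\log(2\pi\Delta t)\Big)\lesssim L^{1/4}+L^{4/5-5/8}\lesssim L^{1/4}.$$

It remains to bound $\mathbb E_\nu\int V$. Up to the last vertex, the position at time $t$ is $\mathcal N(\gamma(t),\sigma_t^2I)$. For $t\ge t^*$, the variance $\sigma_t^2$ is at least $1/2$ and is comparable to one plus the distance from $t$ to the nearest vertex time. The error terms $L^{-3}$ from Lemma 2 integrate to $O(1)$, and we omit them.

*Before $t^*$.* Here $\sigma_t\ge cL^{2/5}\min(t,t^*-t)/t^*$ and $\mathbb EV\le\min(1,C/\sigma_t)$. The contribution is $\lesssim L^{5/8-2/5}\le L^{1/4}$.

*Type 1.* Apply Lemma 2 with $R=Cs$. Regularity of an endpoint gives $o\lesssim K_ss=s^{-1/3}$. Since $\int dt/\sigma_t\le Cs$, each link contributes $\lesssim1$.

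*Type 2.* Since $V\le1$, the total contribution is $\lesssim L^{1/4}$.

*Type 3.* Consider a group of $n$ links. Its points $P_i$ are equally spaced on a line, and its shifts vary by at most $Cr$. Its time interval therefore splits into $n$ pieces of length at most $5r^2$, with $|(\gamma(t),t)-P_i^*|_r\le Cr$ on piece $i$.

On this piece, put $R=\max(\sigma_t,r)$. Then $R\le Cr\sqrt n\le C\sqrt{t_i}$. For every index $j$ of the group with $|j-i|\le R/r$, the ball in Lemma 2 lies in $\mathcal B_r(P_j^*,C\Lambda R)$. By (7), its oscillation satisfies $o\lesssim R\kappa_j$.

There are at least $cR/r$ such indices, and their weights sum to at most $K$. Hence

$$o\lesssim\min(R\kappa_i,\ rK),\qquad rK=r^{-1/3}.$$

Lemma 2 gives $\mathbb EV\lesssim r^{-2/3}\kappa_i(1+r/\sigma_t)$. Piece $i$ thus contributes $\lesssim r^{4/3}\kappa_i=L^{1/4}\kappa_i$. By (10), all merged groups together contribute $\lesssim L^{1/4}$.

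*After the last vertex.* This vertex has time comparable to $L^2$ and satisfies $|y|^2/t\le CL$. By (5), $\mathbb EV\le C(L+\log t)^2/t^2$ afterward. The integral is $O(1)$.

These bounds prove (4), and hence Theorem 1. ∎

### A.3 Proof of Theorem 2

Choose $g>0$ with $\nabla^2w\succeq2gwI$ on $\mathbb B$. Since $N\asymp L^{1/4}$, by (3) it suffices to show that

$$S_g(x^\star)\le Ce^{-cN}.$$

Throughout, $M$ is large. Constants may depend on $d$ and $g$.

#### Step 1: The rings take turns

At $Y_t=tx^\star+y$, the log posterior weight of $z_{j,k}$ is, up to a term common to all rings, the *score*

$$\mu_j+jbt+\langle y,z_{j,k}\rangle.$$

Let $A_j(y,t)$ be the largest score in ring $j$. Every planar direction is within angle $\pi/M$ of a vertex of each ring, and successive radii differ by $O(1/N)$. Therefore

$$\big|A_j-A_{j-1}-b(t-j\tau)\big|\le C|y|/M^2.$$

Set $\bar R=c_0N^{5/2}$. Since $b\tau=N^2/16$, a small enough $c_0$ makes the right side at most $b\tau/16$ for $|y|\le2\bar R$.

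Consider the disjoint windows $I_j=[j\tau-\tau/4,\ j\tau+\tau/4]$ for $1\le j\le N$. For $t\in I_j$ and $|y|\le2\bar R$, the following hold.

- Ring $j-1$ leads at time $j\tau-\tau/8$, and ring $j$ leads at time $j\tau+\tau/8$.
- Every other ring trails the leader by at least $b\tau/2$.
- The atom $x^\star$ is negligible. In the integral defining $F$, its weight is $\delta\le e^{-4N^4}$, while an atom of ring 0 has weight at least $e^{-2N^4}$.

Rings $j-1$ and $j$ therefore carry at least half of the posterior mass.

#### Step 2: Near ties make the potential large

Let $\Gamma(y,t)$ be the gap between the two largest scores in rings $j-1$ and $j$. The $2M$ atoms of these rings are $c/M$-separated.

Within a ring, scores are ordered by angular distance from the planar projection of $y$. The two leading atoms can thus always be chosen within distance $C/M$ of each other. The function $\Gamma$ is continuous and piecewise affine, so it is $C/M$-Lipschitz in $y$ and $b$-Lipschitz in $t$.

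Suppose that $t\in I_j$, $|y|\le2\bar R$, and $\Gamma$ is at most a fixed constant. Within the two rings, the posterior probability of the leading atom is then bounded away from one. Two independent posterior draws are therefore at least $c/M$ apart with probability at least $c$. Consequently,

$$V\ge(\operatorname{tr}\Sigma)^2/d\ge cM^{-4}=c/N. \tag{12}$$

#### Step 3: One tie is followed by many

Condition on the Brownian path up to the start of $I_j$, and suppose that $|B|\le\bar R$ at that time. Let $T_1$ be the next zero of $\Gamma(B_t,t)$. Let $T_{i+1}$ be its first zero at or after $T_i+M^2$.

On $\{T_i<\infty\}$, the Lipschitz bounds give

$$\mathbb E\Big[\sup_{T_i\le t\le T_i+M^2}\Gamma(B_t,t)\ \Big|\ \mathcal F_{T_i}\Big]\le C_1. \tag{13}$$

Call trial $i$ *bad* if $T_i$ is finite and this supremum exceeds $10C_1$. Its conditional probability is at most $1/10$.

At time $T_i+M^2$, fix the two leading atoms. Their score difference evolves as a Brownian motion started at the current gap $\Gamma$. Its variance rate is $v^2\ge c/M^2$, and its drift has absolute value at most $b$. By the first-passage formula, the probability that it avoids zero for time $M^6$ is at most

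$$C\,\Gamma\Big(\frac1{vM^3}+\frac b{v^2}\Big)\le\frac{C\,\Gamma}{M^2}.$$

The gap between the two leaders vanishes no later than this difference does. By (13),

$$\mathbb P\big(T_{i+1}-T_i>2M^6\mid\mathcal F_{T_i}\big)\le C_2/M^2\qquad\text{on }\{T_i<\infty\}.$$

Take $n=\lfloor M^2/(10C_2)\rfloor$ and exclude three events.

- The path leaves $\{|y|\le2\bar R\}$ during $I_j$. This has probability at most $1/10$, because $\tau=o(\bar R^2)$.
- For some $i\le n$, the time $T_i$ is finite and $T_{i+1}-T_i>2M^6$. This has probability at most $1/10$.
- More than $n/2$ of the first $n$ trials are bad. By Markov's inequality, this has probability at most $1/5$.

Outside these events, Step 1 forces $T_1\le j\tau+\tau/8$. Since $2nM^6=O(M^8)$ and $\tau=M^{12}$, all $n$ trials finish within $I_j$. Thus $\Gamma\le10C_1$ for a total time of at least $nM^2/2\ge cN$. By (12), with conditional probability at least $1/2$,

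$$\int_{I_j}V(B_t,t)\,dt\ge c_1.$$

#### Step 4: Combining the windows

Conditioning successively at the starts of the $N$ windows gives

$$S_g(x^\star)\le\Big(\frac{1+e^{-gc_1}}2\Big)^N+\mathbb P\Big(\sup_{t\le2N^4}|B_t|>\bar R\Big).$$

The last probability is at most $Ce^{-c\bar R^2/N^4}\le Ce^{-cN}$. This proves Theorem 2. ∎

### A.4 Proof of Corollary 1

Note that $C_w^{-1}\le Z/w\le C_w$.

**(a)** Apply Theorem 1 with $\delta^2$ in place of $\delta$. For large enough $C$, every event with $p(A)\ge\delta^2$ satisfies $\hat p(A)/\eta\ge p(A)/\delta$. In particular, $\hat p(\mathbb B)\ge\eta$. Every other event satisfies $p(A)/\delta\le\delta$. Apply these bounds to the level sets in (2) and integrate.

**(b)** Each of the three weights has positive definite Hessian on $\mathbb B$. On the rings, $\ell(\theta;x)=\ell(0;x)+\theta/8$ with $\ell(0;x)\le5/8$. At the rare atom, $\ell(\theta;x^\star)=1-\theta/4$.

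The expected loss has slope $(1-3\delta)/8>0$, so $\theta_0=0$ minimizes it. The atom $x^\star$ has the largest loss for every $\theta\in[0,1]$, so $\mathrm{CVaR}_\delta(\theta)=1-\theta/4$.

Take $c$ to be half the constant in Theorem 2. For small $\delta$, we then have $\hat p(\mathbb B)\ge\eta$ and $f:=\hat p(\{x^\star\})/\eta<1/3$. The ordering of the ring losses does not depend on $\theta$. Hence, for some constant $\bar\ell\le5/8$,

$$\widehat{\mathrm{CVaR}}_\eta(\theta)=f\,(1-\theta/4)+(1-f)(\bar\ell+\theta/8).$$

Its slope is $(1-3f)/8>0$, so its unique minimizer is $0$. Its value there is at most $\frac13+\frac23\cdot\frac58=\frac34$. ∎
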